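# Optimal Interleaving of Public and Private Samples: Quadratic Privacy Amplification without Shuffling

Claude

*Autonomous unpublished manuscript*

## Abstract

We study noisy gradient methods that read $n$ private samples in a fixed, known order, mix in steps on public samples, and publish every iterate. Placing the public steps at the end of each epoch, as in *Interleaved-ShuffleG*, gives no privacy amplification in this setting. We ask how much can be gained by placing them at secret random positions.

With $\rho\ge1$ public steps per private step, known results give a privacy loss of order $\gamma=\sqrt{v\log(1/\delta)/\rho}$ per epoch, where $v$ measures the leakage of one step. We show that for small $\gamma$ and $\delta$ the optimum over all interleavings is $\Theta(\gamma^2+\gamma/\sqrt n)$. This holds for adaptive Gaussian steps and, capped at $\epsilon_0$, for adaptive $\epsilon_0$-locally private steps with any $\epsilon_0$. The upper bound is attained by a schedule of nested random offsets and needs no convexity, smoothness or hidden state. The lower bound holds already for linear losses. Over $K$ epochs on a large dataset, the required noise falls from order $K^{1/2}$ to order $K^{1/4}$, which is optimal.

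## 1 Introduction

Differential privacy (DP) [2] limits what a trained model reveals about any one training sample. A basic task is private empirical risk minimization on a dataset $\mathsf D=(\mathbf d_1,\dots,\mathbf d_n)$:
$$\min_{\mathbf x\in\mathbb R^d}\ \frac1n\sum_{j=1}^n f(\mathbf x;\mathbf d_j)+\psi(\mathbf x).$$
DP-SGD [3] solves this problem with noisy gradients of secretly chosen samples. When the samples are read in a known order, that secrecy is lost and much more noise is needed.

Jiang, Sharma, Wu and Joshi [1] recover amplification by using public data. Each epoch of their *Interleaved-ShuffleG* takes its private steps first and then takes noisy steps on public samples. The analysis uses privacy amplification by iteration (PABI) [4], so the steps must be contractive and the iterates within an epoch must be hidden. If the iterates are visible, an observer reads each private gradient at its known position, and the public steps protect nothing.

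The positions of the public steps are, however, a free choice. Making them random only pauses the private stream and never reorders it. This leads to our first question:

> *How much privacy can be gained from secretly placed public steps, if the private order is known and every iterate is published?*

The direct approach gives each private sample its own window of about $\rho$ steps, where $\rho$ is the number of public steps per private step, and places the sample uniformly in that window. This reduces the privacy loss by a factor of about $\sqrt\rho$ [10, 11, 12]. With equally many public and private steps, the gain is only a constant.

To do better, many samples must share the same public steps. One random pause delays every later sample, so this looks easy, but there are two obstacles. First, the other samples can act as a synchronization signal from which the observer estimates the delay. Second, gradients are adaptive. A later sample that can infer when the target was used can read the target's output and repeat it.

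**Nested Interleaving.** We overcome both obstacles with independent random offsets at all dyadic scales. If separate windows give privacy loss $\gamma$, the new schedule gives $O(\gamma^2+\gamma/\sqrt n)$ with the same number of public steps. The second term is the PABI guarantee of [1], and also the guarantee of a uniform shuffle of all steps. The first term does not decrease with $n$, which raises our second question:

> *Can any interleaving do better?*

We prove that none can. The term $\gamma^2$ is therefore the price of keeping the order while publishing the iterates.

**Our Contributions:**

1. **Nested Interleaving Framework.** Section 3 introduces a family of order-preserving schedules and bounds their privacy loss for arbitrary adaptive steps (Theorem 3.3).
2. **Quadratic Amplification.** Section 4 tunes the schedule for one epoch and for $K$ epochs (Theorem 4.1).
3. **Optimality.** Section 5 proves a lower bound for every interleaving (Theorem 5.1). It matches the upper bound up to an absolute constant when $\rho\ge1$, including the dependence on $\delta$. For $\rho<1$ it matches up to a factor $O(\log(2+1/\rho))$.

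### 1.1 Related Work

**PABI.** Amplification by iteration [4] has been sharpened for convex losses [5] and extended to nonconvex losses under regularity conditions [6, 7]. All of these results hide iterates. For unrestricted losses, hiding iterates need not help [8].

**Shuffling and Random Allocation.** Uniformly shuffling $N$ locally private steps amplifies privacy by a factor of about $\sqrt N$ [9, 10]. The closest results to ours are random check-ins [11] and random allocation [12], in which each sample picks its own random step. Separate windows are their order-preserving special case, and give the best published bound we know for our setting. Overlapping windows [11], minimum-separation sampling [13] and imperfect shuffling by independent delays [14] all change the order of the samples.

**Dummies and Random Timing.** Dummy contributions are used in [15] to mask observable batch sizes, so that existing amplification theorems still apply. Randomized buffering is used in [16] to protect insertions and deletions in a stream. Here the timing is itself the source of amplification.

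**Techniques.** Lemma C.1 is a variant of the martingale moment inequalities of Pinelis [17] and Rio [18]. Expanding a path-averaged product into martingale increments is standard for directed polymers [19]. The lower bound uses optimized unary encoding [20] and a statistic of average-likelihood-ratio type [21].

## 2 Problem Formulation

**Notation.** We write $[m]=\{1,\dots,m\}$ and $\ell=\log(1/\delta)$, and assume $\ell\ge1$. The letters $C,c$ denote positive absolute constants that may change between occurrences. Two datasets are adjacent if they differ in one position.

**Definition 2.1 (Differential Privacy [2]).** An algorithm is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on any two adjacent datasets satisfy $P'(E)\le e^\epsilon P(E)+\delta$ for every event $E$.

An epoch has $n$ private steps and $\rho n$ public steps, where $\rho n$ is a positive integer. Let $T=(1+\rho)n$. In the notation of [1], our $n$ is $n_d$ and $\rho=(1-p)/p$.

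An *interleaving* chooses positions $1\le\tau_1<\dots<\tau_n\le T$ for each of $K$ epochs. The joint law of these positions is arbitrary and known, and they are independent of the data and the noise. Their values are secret.

Step $t$ receives $\mathbf d_j$ if $t=\tau_j$. Otherwise it receives a public sample $\mathbf p_t$ assigned to that step in advance, with repetitions allowed. On receiving a sample $\mathbf z$, the step outputs
$$Y_t\sim\mathcal M_t(\mathbf z;Y_{<t}),$$
where $Y_{<t}$ includes all earlier epochs. **The whole transcript is released.**

For a noisy gradient method, $Y_t$ is the clipped gradient at $\mathbf x_t$ plus Gaussian noise, and $\mathbf x_{t+1}=\mathbf x_t-\eta Y_t$. The iterates, including any proximal step for $\psi$ at the end of an epoch, are functions of the transcript.

## 3 Nested Interleaving Framework

We divide time into *rounds* of $r$ steps. An *idle* round is entirely public. An *active* round contains one private sample at an independent uniform position. A *level-$h$ group* consists of all indices $j\in[n]$ that share a value of $\lceil j/2^h\rceil$.

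> **Algorithm 1: Nested Interleaving**
>
> **Input:** round length $r$, depth $L$, integers $b_0,\dots,b_L\ge1$.
>
> **Frame**$(J,h)$, for a level-$h$ group $J$:
> 1. Draw a fresh uniform offset $U\in\{0,\dots,b_h-1\}$ and run $U$ idle rounds.
> 2. If $h=0$, run the active round of the sample in $J$. Otherwise call **Frame**$(J',h-1)$ for the level-$(h-1)$ groups $J'\subseteq J$, in order.
> 3. Run $b_h-1-U$ idle rounds.
>
> **Each epoch:** call **Frame**$(J,L)$ for the level-$L$ groups in order, then fill the rest of the epoch with public steps.

Every frame has a deterministic length. Its offset therefore moves the samples inside it and no others.

### 3.1 Assumptions and Notation

Every result holds under either of the following assumptions. Each defines a leakage parameter $v$.

**Assumption 3.1 (Gaussian Steps).** $\mathcal M_t(\mathbf z;y)=\mathcal N(\mathbf g_t(\mathbf z;y),\sigma^2\mathbb I_d)$, where $\|\mathbf g_t\|\le G$ and $d$ is arbitrary. We set $v=4G^2/\sigma^2$.

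**Assumption 3.2 (Locally Private Steps).** For every history $y$, the map $\mathbf z\mapsto\mathcal M_t(\mathbf z;y)$ is $(\epsilon_0,0)$-DP. We set $v=(e^{\epsilon_0}-1)^2/e^{\epsilon_0}$.

Let $\epsilon^*(K,\delta)$ be the infimum of all $\epsilon$ for which some interleaving makes the $K$-epoch transcript $(\epsilon,\delta)$-DP for every algorithm satisfying the chosen assumption.

### 3.2 Effective Window

For $q>0$, define
$$W(q)=\rho\min\Big\{n,\frac{1+\rho}{qv}\Big\},\qquad \mu(q)=\sqrt{\frac{qv}{W(q)}}=\max\Big\{\frac{qv}{\sqrt{\rho(1+\rho)}},\ \sqrt{\frac{qv}{\rho n}}\Big\}.$$
Informally, an observer who may rely on an event of probability $e^{-q}$ needs about $(1+\rho)/(qv)$ private samples to learn one bit about the schedule. The quantity $W(q)$ counts the public steps available during those samples, and $\mu(q)$ is the privacy loss of a sample hidden among $W(q)$ steps.

We call $q$ *admissible* if $qv\le c_0\min\{\rho,1\}$ under Assumption 3.1, or if $qv\le c_0\rho$ under Assumption 3.2. Here $c_0$ is a sufficiently small absolute constant.

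### 3.3 Privacy

The general bound is proved in Appendix C.

**Theorem 3.3 (Privacy of the Framework).** *Let $q\ge2$ be even and set $\lambda=10^3qv/r$. Under Assumption 3.1, suppose also that $qv\le1$. Let $0\le h_0\le h_1\le L$ satisfy*
$$\text{(A)}\quad\lambda2^{h_1}\le10^{-3},\qquad\qquad\text{(B)}\quad\sqrt\lambda\sum_{h<h_0}\frac{2^h}{\sqrt{b_h}}\le\frac12,$$
*and define*
$$\Gamma^2=\underbrace{\frac{\lambda}{b_{h_1}}}_{\text{Direct Leakage}}+\underbrace{\lambda^2\sum_{h_0\le h<h_1}\frac{2^h}{b_h}}_{\text{Leakage through Later Samples}}.$$
*Given any earlier transcript, one epoch of Algorithm 1 is $(\epsilon,\min\{1,\epsilon\}e^{-q})$-DP for every $\epsilon\ge300\Gamma$.*

**Impact of Adaptivity.** The first term is the cost of hiding the target among $b_{h_1}$ rounds. The second accounts for the up to $2^h$ later samples that are separated from the target by a level-$h$ offset. Levels below $h_0$ do not appear in the sum. This lets the offsets shrink faster than $2^h$ at small scales, so that all levels together use only $O(n)$ idle rounds.

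## 4 Quadratic Privacy Amplification

Fix an admissible $q_0\ge1$ and set
$$\bar\rho=\min\{\rho,1\},\qquad r=\max\Big\{1,\Big\lfloor\frac{1+\rho}2\Big\rfloor\Big\},\qquad\theta=\frac1{\log_2(4/\bar\rho)}.$$
Let $m=2^L$ be the largest power of two not exceeding $\min\{n,r/(q_0v)\}$, and take
$$b_h=\Big\lceil\frac{\bar\rho\,\theta}{4}\,2^h\Big(\frac{2^h}{m}\Big)^{\theta}\Big\rceil.\tag{1}$$
These frames fit in $T$ steps. Appendix D verifies this and proves the next theorem.

**Theorem 4.1 (Privacy of Nested Interleaving).**

*(a) Suppose $\ell$ is admissible and take $q_0=\ell$. One epoch is $(\epsilon,\delta)$-DP with*
$$\epsilon=C\log(2+1/\rho)\,\mu(\ell).$$

*(b) Suppose $K\ge\ell^4$ and $\log(K/\delta)$ is admissible, and take $q_0=1$. Then $K$ epochs are $(\epsilon,\delta)$-DP with*
$$\epsilon=C\log(2+1/\rho)\,\mu(1)\sqrt{K\ell},$$
*provided this value is at most $1$.*

**Comparison with Separate Windows.** Take $\rho=1$, a long stream, and $\epsilon_0$-private steps with small $\epsilon_0$. Separate windows improve $\epsilon_0$ by a constant factor, whereas part (a) gives $O(\epsilon_0^2\log(1/\delta))$. For $\epsilon_0\ge1$, a small target $\epsilon$ and $n\ge1/\epsilon$, the number of public steps needed per sample falls from order $e^{\epsilon_0}\ell/\epsilon^2$ to order $e^{\epsilon_0}\ell/\epsilon$.

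## 5 Optimality among All Interleavings

### 5.1 Lower Bound

Let $\kappa_{\max}=1$ under Assumption 3.1, and $\kappa_{\max}=\min\{1,\epsilon_0/2\}$ under Assumption 3.2.

**Theorem 5.1 (Lower Bound).**

*(a) If $\ell$ is admissible, then $\epsilon^*(1,\delta)\ge c\min\{\kappa_{\max},\mu(\ell)\}-C\delta^{1/4}$.*

*(b) If $1$ is admissible and $K\ge\ell$, then $\epsilon^*(K,\delta)\ge c\min\{1,\mu(1)\sqrt{K\ell}\}-C\delta^{1/4}$.*

*Both bounds hold for non-adaptive steps. Under Assumption 3.1, they hold for linear losses in dimension at most $n$.*

The proof, in Appendix E, uses the samples after the target as markers at geometrically growing scales. Each scale narrows the possible delay by a constant factor. The costs of the scales form a geometric series, so no factor of $\log n$ is lost.

### 5.2 Privacy Loss Comparison

**Corollary 5.2 (Optimal Interleaving).**

*(a) Let $\rho\ge1$, let $\ell$ be admissible, and put $\gamma=\sqrt{v\ell/\rho}$. Let $\mathcal E=\gamma^2+\gamma/\sqrt n$ for Gaussian steps, and $\mathcal E=\min\{\epsilon_0,\gamma^2+\gamma/\sqrt n\}$ for locally private steps. If $\delta\le c\,\mathcal E^4$, then*
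$$\epsilon^*(1,\delta)=\Theta(\mathcal E).$$

*(b) Let $\rho=1$, $K\ge\ell^4$, $\epsilon\le c$ and $\delta\le\epsilon^4$. The least Gaussian noise with which some interleaving guarantees $(\epsilon,\delta)$-DP over $K$ epochs is*
$$\sigma=\Theta\bigg(G\Big(\frac{K\ell}{\epsilon^2}\Big)^{1/4}+G\Big(\frac{K\ell}{n\epsilon^2}\Big)^{1/2}\bigg).$$

| Schedule | Order kept | All outputs released | Privacy loss |
|---|---|---|---|
| Public steps last, convex smooth losses [1] | yes | no | $O(\gamma/\sqrt n)$ |
| Uniform shuffle of all steps [10] | no | yes | $O(\gamma/\sqrt n)$ |
| Separate windows [10, 11, 12] | yes | yes | $O(\gamma)$ |
| **Nested interleaving** | yes | yes | $O(\gamma^2+\gamma/\sqrt n)$, optimal |

*Table 1: One epoch with $\rho\ge1$. The first row concerns Gaussian steps, the next two are stated for locally private steps, and the last covers both. The trivial cap $\epsilon_0$ is omitted.*

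When $n\gamma^2=O(1)$, secret timing matches the guarantees of both shuffling and hidden iterates. For longer streams, the optimal loss stays at order $\gamma^2$.

In part (b), the second term is the noise level that [1] obtains with hidden iterates. With visible iterates, a deterministic schedule needs $\sigma=\Theta(G\sqrt{K\ell}/\epsilon)$.

## 6 Conclusion

Public steps can amplify privacy through their timing alone. With at least one public step per private step, nested random offsets square the privacy loss of separate windows, down to the rate of a full shuffle, and no order-preserving schedule improves on them by more than a constant. Appendix A discusses the scope of these results.

## A Impacts, Limitations and Practicality

**Impacts.** The upper bounds use no property of the loss beyond the clipping bound. They also apply to locally private messages sent through an order-preserving channel with dummy traffic.

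**Limitations.** For $\rho<1$, a factor $\log(2+1/\rho)$ separates the upper and lower bounds. Gaussian steps are covered only when the noise is large enough for admissibility, and the multi-epoch bound is shown to be tight only for $K\ge\ell^4$. The constants are large, so the theorems determine rates and do not provide a practical accountant. We do not analyze optimization error, which also depends on the public losses.

**Practicality.** Algorithm 1 keeps $O(\log n)$ counters and never reorders samples. It must be able to pause the private stream, and side channels must not reveal which steps are public.

## B Preliminaries

The DP inequality is equivalent to $\int(dP'-e^\epsilon dP)_+\le\delta$. This quantity is jointly convex in $(P,P')$ and does not increase under post-processing. The measure $(P'-e^\epsilon P)_+$ is dominated by $P'$, so Cauchy–Schwarz gives, for every statistic $S\ge0$ of an $(\epsilon,\delta)$-DP output,
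$$\mathbb E'S\le e^\epsilon\,\mathbb ES+\sqrt{\delta\,\mathbb E'S^2}.\tag{2}$$

**Lemma B.1 (Hypercontractivity [22]).** *For $k\ge2$, the Gaussian noise operator with correlation $(k-1)^{-1/2}$ is a contraction from $L^2$ to $L^k$. In particular, for a standard normal $N$ and real $b$,*
$$\big\|e^{bN-b^2/2}-1\big\|_k^2\le e^{(k-1)b^2}-1.$$

The displayed case follows by applying the operator to the same function with $b$ replaced by $b\sqrt{k-1}$.

**Lemma B.2 (Freedman [23]).** *If martingale differences are at most $B$ and their conditional variances sum to at most $\Sigma^2$, then their sum exceeds $t>0$ with probability at most $\exp(-t^2/(2\Sigma^2+2Bt/3))$.*

## C Proof of Theorem 3.3

**Notation.** Fix adjacent datasets and consider the level-$h_1$ frame containing the differing sample. Condition on all schedule randomness drawn outside this frame's call, and on the transcript before the frame. These have the same law under both datasets, and they determine where the frame starts and ends. The rest of the epoch is post-processing. It therefore suffices to analyze the transcript of this frame.

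Renumber its samples $1,\dots,M$, where $M\le2^{h_1}$, and let $i$ be the differing index. Let $R_1<\dots<R_M$ be their rounds.

Let $Q$ be the law of the frame's transcript when every step is public. Norms $\|\cdot\|_q$ are taken under $Q$. For a sample $\mathbf z$, define
$$\zeta_t(\mathbf z)=\frac{d\mathcal M_t(\mathbf z;Y_{<t})}{d\mathcal M_t(\mathbf p_t;Y_{<t})}(Y_t)-1,\qquad \xi_s(\mathbf z)=\frac1r\sum_{t\in\text{round }s}\zeta_t(\mathbf z).$$
Under $Q$, the $\zeta_t$ are martingale differences in $t$, and the $\xi_s$ are martingale differences in $s$. Put
$$\Pi_j=\prod_{k<j}\big(1+\xi_{R_k}(\mathbf d_k)\big),$$
and define $\Pi_j'$ in the same way for the adjacent dataset. Positions within rounds are independent and uniform, so the two transcripts have $Q$-densities
$$u=\mathbb E_R\Pi_{M+1},\qquad u'=\mathbb E_R\Pi'_{M+1}.$$
Here $\mathbb E_R$ averages over the rounds with the transcript held fixed.

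**Roadmap.** Section C.1 proves a martingale inequality. Section C.2 uses it to obtain a recursion for $\|u'-u\|_q$, which Section C.3 solves. Section C.4 converts the result to DP.

### C.1 Useful Lemmas

**Lemma C.1.** *Let $q\ge2$ be even, let $X_s$ be martingale differences, and let $a_s\ge0$ be predictable. Suppose $\mathbb E[X_s^k\mid\text{past}]\le(ka_s^2)^{k/2}$ for all even $k\le q$. Then*
$$\Big\|\sum_sX_s\Big\|_q^2\le22q\sum_s\|a_s\|_q^2.$$

*Proof.* Condition on the past and let $\widetilde X_s$ be an independent copy of $X_s$. By Jensen's inequality and symmetry, for real $x$,
$$\mathbb E(x+X_s)^q\le\mathbb E(x+X_s-\widetilde X_s)^q\le x^q+\sum_{j=1}^{q/2}\binom q{2j}x^{q-2j}(8ja_s^2)^j.$$
The binomial coefficients satisfy
$$\binom q{2j}=\binom{q/2}j\prod_{l=1}^j\frac{q-2l+1}{2l-1}\le\binom{q/2}j\frac{q^j}{j!}\le\binom{q/2}j\Big(\frac{eq}j\Big)^j.$$
Hence $\mathbb E(x+X_s)^q\le(x^2+8eq\,a_s^2)^{q/2}$. For the partial sums $S_s$, the triangle inequality in $L^{q/2}$ now gives
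$$\|S_s\|_q^2\le\|S_{s-1}\|_q^2+8eq\|a_s\|_q^2.$$
Sum over $s$ and use $8e<22$. ∎

**Lemma C.2.** *Let $A_{s,j}$ be functions of the rounds before $s$, and let $\mathbf z_j$ be finitely many samples. Under the hypotheses of Theorem 3.3,*
$$\Big\|\sum_s\sum_jA_{s,j}\,\xi_s(\mathbf z_j)\Big\|_q^2\le\lambda\sum_s\Big(\sum_j\|A_{s,j}\|_q\Big)^2.$$

*Proof.* We first show that, conditionally on the earlier rounds,
$$\|\xi_s(\mathbf z)\|_k^2\le44kv/r\qquad\text{for even }k\le q.\tag{3}$$

For Gaussian steps, $1+\zeta_t$ is conditionally distributed as $e^{bN-b^2/2}$ with $b^2\le v$. Since $kv\le1$, Lemma B.1 gives $\|\zeta_t\|_k^2\le2kv$. Applying Lemma C.1 with exponent $k$ to the $r$ steps of the round proves (3).

For locally private steps, $\zeta_t$ has conditional mean zero and lies in $[e^{-\epsilon_0}-1,e^{\epsilon_0}-1]$. Its conditional variance is therefore at most $(e^{\epsilon_0}-1)(1-e^{-\epsilon_0})=v$. We claim that
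$$\mathbb E[e^{\beta\zeta_t}\mid Y_{<t}]\le e^{2\beta^2v}\qquad\text{for }|\beta|\le1/(2v).$$
If $\epsilon_0\le1$, then $\zeta_t^2\le ev$ and Hoeffding's lemma applies. If $\epsilon_0>1$, then $|\zeta_t|\le2v$ and we use $e^x\le1+x+x^2$ for $|x|\le1$.

Take $\beta=\frac12\sqrt{k/(rv)}$, which is allowed because (A) implies $kv\le r$. Using $|x|^k\le(k/(e\beta))^ke^{\beta|x|}$,
$$\mathbb E|r\xi_s|^k\le2\Big(\frac k{e\beta}\Big)^ke^{2r\beta^2v}\le\big(2\sqrt{krv}\big)^k.$$
This proves (3) in the second case.

Finally, apply Lemma C.1 to $X_s=\sum_jA_{s,j}\xi_s(\mathbf z_j)$ with $a_s=\sqrt{44v/r}\sum_j|A_{s,j}|$, and note that $22\cdot44\le10^3$. ∎

For fixed rounds $R$, we have $\Pi_j-1=\sum_{k<j}\Pi_k\xi_{R_k}(\mathbf d_k)$. Lemma C.2, condition (A) and induction on $j$ give
$$\|\Pi_j-1\|_q\le2\sqrt{\lambda M}\le0.064,\qquad\|\Pi_j\|_q\le2.\tag{4}$$

### C.2 Recursion within One Frame

Let $\Delta_j=\Pi_j'-\Pi_j$. For $i<j\le M+1$, telescoping gives
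$$\Delta_j=\Pi_i\big(\xi_{R_i}(\mathbf d_i')-\xi_{R_i}(\mathbf d_i)\big)+\sum_{i<k<j}\Delta_k\,\xi_{R_k}(\mathbf d_k).\tag{5}$$
We condition on the future of the schedule. Write $R_{\ge j}=(R_j,\dots,R_M)$, which is empty for $j=M+1$, and define
$$\bar\Delta_j=\mathbb E_R[\Delta_j\mid R_{\ge j}],\qquad H_j=\max_{R_{\ge j}}\|\bar\Delta_j\|_q.$$
Then $H_{M+1}=\|u'-u\|_q$. By convention, set $H_i=4$.

Fix $j$ and a value of $R_{\ge j}$. Let $\nu_k(s)=\Pr[R_k=s\mid R_{\ge j}]$. By (5) and the tower property,
$$\bar\Delta_j=\sum_s\Big(A_s\big(\xi_s(\mathbf d_i')-\xi_s(\mathbf d_i)\big)+\sum_{i<k<j}A_{s,k}\,\xi_s(\mathbf d_k)\Big),$$
where
$$A_s=\mathbb E_R[\mathbf 1\{R_i=s\}\Pi_i\mid R_{\ge j}],\qquad A_{s,k}=\mathbb E_R[\mathbf 1\{R_k=s\}\bar\Delta_k\mid R_{\ge j}].$$
Because the order is preserved, these coefficients depend only on rounds before $s$. Minkowski's inequality gives $\|A_s\|_q\le2\nu_i(s)$ and $\|A_{s,k}\|_q\le H_k\nu_k(s)$. Lemma C.2 then yields
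$$H_j\le\sqrt\lambda\,\max_{R_{\ge j}}\Big|\sum_{k=i}^{j-1}H_k\nu_k\Big|_2,\tag{6}$$
where $|\cdot|_2$ is the Euclidean norm over $s$.

For $k<j\le M$, let $h(k,j)$ be the largest level at which $k$ and $j$ lie in different groups. Put $h(k,M+1)=h_1$. The offset of the level-$h(k,j)$ frame containing $k$ is an additive term of $R_k$. It is independent of the other offsets and does not affect $R_{\ge j}$. Therefore
$$|\nu_k|_2^2\le\max_s\nu_k(s)\le1/b_{h(k,j)}.\tag{7}$$
For fixed $k$ and $h$, at most $2^h$ indices $j\le M$ have $h(k,j)=h$.

### C.3 Solving the Recursion

Let $J_0$ consist of the indices $k\ge i$ in the level-$h_0$ group of $i$. Let $J_1$ consist of the remaining indices in $\{i,\dots,M\}$. Put
$$\Sigma_0=\sum_{k\in J_0}H_k,\qquad\Sigma_1=\sum_{k\in J_1}H_k^2.$$

**Part I: Nearby samples.** For $j\in J_0\setminus\{i\}$, the triangle inequality in (6), together with (7), gives
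$$H_j\le\sum_{k=i}^{j-1}H_k\sqrt{\lambda/b_{h(k,j)}}.$$
Every level in this sum is below $h_0$. Summing over $j$ and using (B), we get $\Sigma_0-4\le\Sigma_0/2$. Thus $\Sigma_0\le8$.

**Part II: Distant samples.** Let $j\in J_1\cup\{M+1\}$. All $k\in J_0$ have $h(k,j)=h(i,j)\ge h_0$, so
$$\Big|\sum_{k\in J_0}H_k\nu_k\Big|_2\le8\,b_{h(i,j)}^{-1/2}.$$
A round holds at most one private sample, so $\sum_k\nu_k(s)\le1$. By Cauchy–Schwarz,
$$\Big|\sum_{k\in J_1,\,k<j}H_k\nu_k\Big|_2^2\le\sum_s\sum_{k\in J_1,\,k<j}H_k^2\nu_k(s)\le\Sigma_1.$$
Substituting both bounds into (6),
$$H_j^2\le\frac{128\lambda}{b_{h(i,j)}}+2\lambda\Sigma_1.\tag{8}$$
Sum (8) over $j\in J_1$. Since $2\lambda M\le0.002$,
$$\Sigma_1\le129\lambda\sum_{h_0\le h<h_1}2^h/b_h.$$
Using (8) once more with $j=M+1$ gives $H_{M+1}^2\le258\Gamma^2$, and hence
$$\|u'-u\|_q\le17\Gamma.\tag{9}$$

### C.4 From Moments to Privacy

Let $\epsilon\ge300\Gamma$. If $u'>e^\epsilon u$, then $u<1/2$ or $|u'-u|>\epsilon/2$. Averaging (4) over $R$ gives $\|u-1\|_q\le0.064$. By this bound, (9) and Markov's inequality, the two events have $Q$-probability at most $0.128^q$ and $(17/150)^q$. Both are at most $e^{-2q}$. Cauchy–Schwarz now gives
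$$\mathbb E_Q(u'-e^\epsilon u)_+\le\|u'-u\|_2\,\sqrt2\,e^{-q}\le25\Gamma e^{-q}.$$
By (A), $\Gamma^2\le\lambda+\lambda^22^{h_1}\le1.001\cdot10^{-3}$. Thus $25\Gamma\le\min\{1,\epsilon\}$, which proves the theorem. ∎

## D Proof of Theorem 4.1

### D.1 Parameters

Write $a=\bar\rho\theta/4$ and $\omega_h=2^h/m$, so that $b_h=\lceil am\,\omega_h^{1+\theta}\rceil$. We use the elementary facts
$$\theta\le\tfrac12,\qquad1-2^{-\theta}\ge\tfrac\theta2,\qquad a^{-\theta}=2\theta^{-\theta}\le3,\qquad r\ge\tfrac{1+\rho}4,\qquad\bar\rho rm\ge\tfrac{W(q_0)}{32}.$$

The number of idle rounds in a level-$L$ frame is at most
$$\sum_{h=0}^L\frac m{2^h}(b_h-1)\le am\sum_{h=0}^L\omega_h^\theta\le\frac{\bar\rho m}2.$$
There are at most $2n/m$ such frames. An epoch therefore needs at most $(1+\bar\rho)nr\le T$ steps.

### D.2 One Epoch

**Lemma D.1.** *Let $q\ge q_0$ be even, with $q/6$ admissible. Given any earlier transcript, an epoch is $(\epsilon_q,\min\{1,\epsilon_q\}e^{-q})$-DP, where*
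$$\epsilon_q=C\theta^{-1}(q/q_0)^{3/2}\mu(q_0).$$

*Proof.* Put $\alpha=q/q_0\ge1$. The choice of $m$ gives $\lambda m\le10^3\alpha$. Admissibility gives $\lambda\le10^{-3}$, and also $qv\le1$ for Gaussian steps.

Let $h_1\le L$ be the largest level satisfying (A). Then $\omega_{h_1}\ge c/\alpha$, so
$$\frac\lambda{b_{h_1}}\le\frac{C\alpha^{3/2}\lambda}{am}.$$

Let $h_0\le h_1$ be the largest level satisfying (B). If $h_0=h_1$, the second term of $\Gamma^2$ vanishes. Otherwise (B) fails at $h_0+1$, so
$$\frac12<\sqrt{\frac{\lambda m}a}\sum_{h\le h_0}\omega_h^{(1-\theta)/2}\le7\sqrt{\frac{\lambda m}a}\;\omega_{h_0}^{1/4}.$$
It follows that $\omega_{h_0}\ge c(a/\alpha)^2$, and hence $\omega_{h_0}^{-\theta}\le C\alpha$. Therefore
$$\lambda^2\sum_{h_0\le h<h_1}\frac{2^h}{b_h}\le\frac{\lambda^2}a\sum_{h\ge h_0}\omega_h^{-\theta}\le\frac{C\alpha\lambda^2}{a\theta}\le\frac{C\alpha^2\lambda}{a\theta m}.$$
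Substituting $\lambda=10^3\alpha q_0v/r$ gives
$$\Gamma^2\le\frac{C\alpha^3q_0v}{\theta^2\bar\rho rm}\le C\alpha^3\theta^{-2}\mu(q_0)^2.$$
The lemma follows from Theorem 3.3. ∎

For part (a), take $q=2\lceil\ell/2\rceil\le3\ell$ and use $\theta^{-1}\le C\log(2+1/\rho)$.

### D.3 Privacy Across $K$ Epochs

Take $q_0=1$, and write $\epsilon_q=q^{3/2}\bar\mu$ with $\bar\mu=C\theta^{-1}\mu(1)$. Let $q^*$ be the least even integer at least $\log(16K/\delta)$. Since $q^*\le6\log(K/\delta)$, Lemma D.1 applies to every even $q\le q^*$.

Put $B=2\epsilon_{q^*}$. The condition $K\ge\ell^4$ gives $q^*\le CK^{1/4}$, so $B\ell\le C\bar\mu\sqrt{K\ell}$. If the constant in part (b) is large enough, the hypothesis $\epsilon\le1$ implies $B\le1$ and $\bar\mu\sqrt K\le1$.

Let $P,P'$ be the conditional laws of one epoch, and let $Z=\log(dP'/dP)$. For even $q\le q^*$, Lemma D.1 gives
$$(1-e^{-\epsilon_q})\,P'(Z>2\epsilon_q)\le\epsilon_qe^{-q}.$$
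Thus $P(Z>2\epsilon_q)\le P'(Z>2\epsilon_q)\le2e^{-q}$. Exchanging the datasets shows that $|Z|>2\epsilon_q$ has probability at most $4e^{-q}$ under either law.

Let $\widetilde Z=Z\mathbf 1\{|Z|\le B\}$. Summing these tail bounds gives $\mathbb E'\widetilde Z^2\le C\bar\mu^2$. Since $z\le1-e^{-z}+z^2$ for $|z|\le1$,
$$\mathbb E'\widetilde Z\le P'(|Z|\le B)-P(|Z|\le B)+C\bar\mu^2\le\frac\delta{4K}+C\bar\mu^2.$$

The probability that some epoch has $Z\ne\widetilde Z$ is at most $\delta/4$. By Lemma B.2, with probability at least $1-\delta/2$ under $\mathsf D'$, the total log-likelihood ratio satisfies
$$Z_{\rm tot}\le\frac\delta4+CK\bar\mu^2+C\bar\mu\sqrt{K\ell}+CB\ell\le\frac\delta4+\epsilon.$$
Hence $\mathbb E'(1-e^{\epsilon-Z_{\rm tot}})_+\le\delta/2+\delta/4$, which proves part (b). ∎

## E Proof of Theorem 5.1

### E.1 The Steps

A sample is either blank or the name of a coordinate. All public samples are blank. A step outputs a vector with independent coordinates. The named coordinate, if there is one, has law $P_1$, and every other coordinate has law $P_0$.

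- For Gaussian steps, $P_0=\mathcal N(0,\sigma^2)$ and $P_1=\mathcal N(G,\sigma^2)$. This is the noisy gradient of the linear loss $f(\mathbf x;z)=G\mathbf x_z$, with zero loss for a blank.
- For locally private steps, $P_0=\mathrm{Ber}(\pi)$ and $P_1=\mathrm{Ber}(1/2)$, where $\pi=1/(e^{\epsilon_0}+1)$. The two values of $dP_1/dP_0$ lie on either side of $1$ and have ratio $e^{\epsilon_0}$, so Assumption 3.2 holds.

For $0\le\kappa\le\kappa_{\max}$, there is a function $g_\kappa>0$ with
$$\mathbb E_{P_0}g_\kappa=1,\quad\mathbb E_{P_1}g_\kappa=1+\kappa,\quad\mathbb E_{P_0}g_\kappa^2\le e^{4\kappa^2/v},\quad\mathbb E_{P_1}g_\kappa^2\le(1+\kappa)^2e^{4\kappa^2/v+\kappa^2}.\tag{10}$$
In the Gaussian case, take $g_\kappa(y)=\exp(ky/G-2k^2/v)$ with $k=\log(1+\kappa)$. In the local case, take $g_\kappa(y)=1+\kappa(y-\pi)/(1/2-\pi)$. Its variances under $P_0$ and $P_1$ are $4\kappa^2/v$ and $\kappa^2(1+4/v)$.

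### E.2 Locating the Target

Fix any interleaving and an integer $w\ge3/\kappa_{\max}$. Set
$$V=\lceil6\rho\min\{w,n\}\rceil,\qquad w_h=4^hw,\qquad V_h=8^hV,\qquad s_h=w_1+\dots+w_h.$$
Let $L'\ge0$ be the largest integer with $s_{L'}\le n/2$. By maximality, $n\le11\cdot4^{L'}w$.

**The datasets.** Choose a target $i\le\lceil n/2\rceil$. For $1\le h\le L'$, the samples with indices in $(i+s_{h-1},i+s_h]$ are the *level-$h$ markers*. Cut them into consecutive bins of size $V_h$, the last possibly shorter. Each bin has its own coordinate, and its samples name that coordinate.

The target is blank in $\mathsf D$ and names a further coordinate, called $0$, in $\mathsf D'$. All remaining samples are blank.

**The choice of target.** The lag $\mathrm{lag}_j=\tau_j-j$ is nondecreasing in $j$ and lies in $[0,\rho n]$. Call an epoch *regular* if
$$\mathrm{lag}_{i+s_h}-\mathrm{lag}_i\le V_h\qquad\text{for all }1\le h\le L'.$$
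The sum of the left side over $i$ is at most $s_h\rho n$, so its average is at most $\frac83\rho w_h$. By Markov's inequality, the fraction of targets for which a given epoch is irregular is at most
$$\sum_{h=1}^{L'}\frac{8\rho w_h}{3V_h}\le\frac12.$$
Here we used that $w\le n$ whenever $L'\ge1$. Fix $i$ so that the expected number of regular epochs is at least $K/2$.

**The statistics.** Work within one epoch. A *candidate* is an integer $x\in[1-V,\rho n]$. It is *correct* if $0\le\mathrm{lag}_i-x<V$, so exactly $V$ candidates are correct.

For a level-$h$ bin $z$ whose first index is $j_z$, define the window
$$I_z(x)=[T]\cap[\,j_z+x,\ j_z+x+3V_h).$$
For the target, define $I_0(x)=[T]\cap[i+x,i+x+V)$. With $\kappa_h=12/w_h\le\kappa_{\max}$ and a parameter $\kappa\le\kappa_{\max}$, put
$$\Phi_x=\prod_{h=1}^{L'}\Big[(1+\kappa_h)^{-w_h}\prod_{\text{level-}h\text{ bins }z}\ \prod_{t\in I_z(x)}g_{\kappa_h}(Y_{t,z})\Big],\qquad\Psi_x=\prod_{t\in I_0(x)}g_\kappa(Y_{t,0}).$$
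Given the schedule $\tau$, the family $(\Phi_x)$ is independent of $(\Psi_x)$ and has the same law under both datasets. Write $\varphi_x=\mathbb E[\Phi_x\mid\tau]$.

**Lemma E.1.** *For every schedule:*

1. *If the epoch is regular and $x$ is correct, then $\varphi_x=1$.*
2. *$\sum_x\varphi_x\le100V$.*
3. *$\mathbb E[\Phi_x^2\mid\tau]\le\varphi_x^2e^\Lambda$, where $\Lambda=48+C(1+\rho)/(vw)$.*

*Proof.* Let $N_h(x)\le w_h$ count the level-$h$ markers processed inside their own bin's window. By (10),
$$\varphi_x=\prod_h(1+\kappa_h)^{N_h(x)-w_h}.$$

For item 1, a marker $j$ in a level-$h$ bin $z$ satisfies
$$\tau_j-j_z-x=(j-j_z)+(\mathrm{lag}_j-\mathrm{lag}_i)+(\mathrm{lag}_i-x)\in[0,3V_h).$$
Thus $N_h(x)=w_h$ at every level.

For item 2, say that $x$ *passes* level $h$ if $N_h(x)\ge w_h/2$. Each marker is counted by at most $3V_h$ candidates, so at most $6V_h$ candidates pass level $h$. Each failed level contributes a factor of at most $(1+\kappa_h)^{-w_h/2}\le e^{-3}\le1/16$. Grouping the candidates by the first level they pass, if any, gives
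$$\sum_x\varphi_x\le\sum_{h\ge1}6\cdot8^hV\cdot16^{1-h}+(V+\rho n)16^{-L'}\le96V+V+\rho\min\{n,11w\}\le100V.$$

For item 3, the level-$h$ windows have total length at most $3(w_h+V_h)$, and at most $w_h$ of their entries have law $P_1$. By (10),
$$\log\frac{\mathbb E[\Phi_x^2\mid\tau]}{\varphi_x^2}\le\sum_h\kappa_h^2\Big(w_h+\frac{12(w_h+V_h)}v\Big)\le\frac{48}w+\frac{12}v\Big(\frac{48}w+\frac{144V}{w^2}\Big).$$
The claim follows from $V\le1+6\rho w$. ∎

The target falls in $I_0(x)$ exactly when $x$ is correct. Hence (10) also gives
$$\mathbb E[\Psi_x\mid\tau]=1,\qquad\mathbb E'[\Psi_x\mid\tau]=1+\kappa\mathbf 1\{x\text{ correct}\},\qquad\mathbb E'[\Psi_x^2\mid\tau]\le e^{3\kappa+4V\kappa^2/v}.\tag{11}$$
From now on, suppose the transcript is $(\epsilon,\delta)$-DP. We may assume $\epsilon\le1$, so that $e^\epsilon-1\le2\epsilon$.

### E.3 One Epoch

Choose
$$w=\Big\lceil C_1\max\Big\{\frac{1+\rho}{v\ell},\frac1{\kappa_{\max}}\Big\}\Big\rceil,\qquad\kappa=\min\Big\{\kappa_{\max},\sqrt{\frac{v\ell}{16V}}\Big\},$$
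where the absolute constant $C_1\ge3$ is large enough that $\Lambda\le48+\ell/4$.

Let $S=V^{-1}\sum_x\Phi_x\Psi_x$. Lemma E.1, (11) and Minkowski's inequality give
$$\mathbb ES\le100,\qquad\mathbb E'S-\mathbb ES\ge\frac\kappa2,\qquad\sqrt{\mathbb E'S^2}\le100\,e^{\Lambda/2+3/2+\ell/8}\le C\delta^{-1/4}.$$
By (2), $200\epsilon\ge\kappa/2-C\delta^{1/4}$.

It remains to bound $\kappa$ from below. Admissibility and $\rho n\ge1$ imply $\rho\min\{w,n\}\ge1$, so $V\le7\rho\min\{w,n\}$. There are two cases.

- If $(1+\rho)/(v\ell)\ge1/\kappa_{\max}$, then $V\le CW(\ell)$, so $v\ell/V\ge c\mu(\ell)^2$.
- Otherwise $V\le C\rho/\kappa_{\max}$ and $v\ell>\rho\kappa_{\max}$, so $v\ell/V\ge c\kappa_{\max}^2$.

In both cases $\kappa\ge c\min\{\kappa_{\max},\mu(\ell)\}$, which proves part (a). ∎

### E.4 $K$ Epochs

Choose
$$w=\Big\lceil\max\Big\{\frac{1+\rho}v,\frac3{\kappa_{\max}}\Big\}\Big\rceil,\qquad\kappa=\min\Big\{\frac1K,\sqrt{\frac{v\ell}{8KV}}\Big\}.$$
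If $\kappa_{\max}<1$, then $\epsilon_0<2$ and $v=4\sinh^2(\epsilon_0/2)\le8\kappa_{\max}^2$. Together with admissibility and $K\ge\ell$, this shows in all cases that $w\le C(1+\rho)/v$ and $\kappa\le\kappa_{\max}$. Thus $V\le CW(1)$. Also $\Lambda\le C$.

In each epoch, draw a candidate $\hat x$ with probability proportional to $\Phi_x$. Let
$$A=\sum_{x\text{ correct}}\Phi_x,\qquad A_{\rm all}=\sum_x\Phi_x.$$
Condition on the schedules of all epochs. In a regular epoch, Cauchy–Schwarz and Lemma E.1 give
$$\Pr[\hat x\text{ is correct}]=\mathbb E\frac A{A_{\rm all}}\ge\frac{(\mathbb EA)^2}{\mathbb E[A\,A_{\rm all}]}\ge\frac{V^2}{\mathbb EA_{\rm all}^2}\ge10^{-4}e^{-\Lambda}\ge c.$$
The number $N$ of epochs with a correct draw therefore satisfies $\mathbb EN\ge cK$.

Let $S$ be the product of $\Psi_{\hat x}$ over the epochs. The draws do not use coordinate $0$, so (11) gives
$$\mathbb ES=1,\qquad\mathbb E'S=\mathbb E(1+\kappa)^N\ge1+c\kappa K,\qquad\mathbb E'S^2\le e^{3\kappa K+4KV\kappa^2/v}\le e^3\delta^{-1/2}.$$
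By (2), $2\epsilon\ge c\kappa K-C\delta^{1/4}$. Since $\kappa K\ge c\min\{1,\mu(1)\sqrt{K\ell}\}$, part (b) follows. ∎

### E.5 Proof of Corollary 5.2

For $\rho\ge1$, we have $\mu(\ell)=\Theta(\gamma^2+\gamma/\sqrt n)$, and admissibility gives $\mu(\ell)\le1$. Under Assumption 3.2, one epoch is always $(\epsilon_0,0)$-DP. Part (a) now follows from Theorems 4.1(a) and 5.1(a).

For part (b), let $\sigma_0$ be the expression inside $\Theta(\cdot)$ and take $\sigma=t\sigma_0$. Then $v\le4\epsilon/(t^2\sqrt{K\ell})$. Since $\mu(1)=\Theta(v+\sqrt{v/n})$, the quantity $\mu(1)\sqrt{K\ell}$ is at most $C\epsilon/t$ for $t\ge1$, and at least $c\epsilon/t$ for $t\le1$.

For a large constant $t$, the bound $\log(K/\delta)\le CK^{1/4}$ shows that $\log(K/\delta)$ is admissible. Theorem 4.1(b) then gives $(\epsilon,\delta)$-DP.

For a small constant $t$, the value $1$ is admissible once $\epsilon$ is below an absolute constant. Theorem 5.1(b) and $\delta\le\epsilon^4$ then rule out $(\epsilon,\delta)$-DP. Every smaller $\sigma$ is ruled out as well, because the hard instance is non-adaptive and adding noise to its transcript is post-processing. ∎
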